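# COUNTEREXAMPLES TO THE GUPTA-NAGEL CONJECTURE AND A SHORT PROOF OF A CORRECTED VERSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Gupta-Nagel conjecture asserts that a certain lower tail of the multinomial distribution, with $k$ cells, $n$ trials and amplitude $r$, is smallest when the cell probabilities are equal. It is the main theorem of Gastaldi (2005). We show that the statement is false, so that no proof of it at full strength can be given. For every $r\ge0$ and every $k\ge e^{30(r+1)}$ it fails for an explicit $n$. It also fails for $k=10^4$, $n=9\cdot10^4$, $r=0$, as can be checked on a pocket calculator. We then prove, by a short reflection argument, that it becomes true for all $k,n,r$ when ties are broken at random. It follows that the amplitude computed from the conjecture is never too small by more than one unit. We also prove the original statement when $k\le3$ and when $n\le(r+1)(k-1)$.

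**Keywords:** multinomial distribution, lower tail, subset selection, least favorable configuration, random tie-breaking, reflection principle

## 1. INTRODUCTION TO THE PROBLEM

Let $N=(N_1,\dots,N_k)$ be multinomial with $n\ge1$ trials and cell probabilities $\theta=(\theta_1,\dots,\theta_k)$, $k\ge2$. For an integer $r\ge0$, the *lower tail* of *amplitude* $r$ is

$$\tau_r(\theta)=P\Big(N_1\le\min_{j\ge2}N_j+r\Big).\qquad[1.1]$$

We write $\Theta$ for the set of probability vectors with $0<\theta_1\le\dots\le\theta_k$, and $u=(1/k,\dots,1/k)$ for the *equal probability configuration*. Gastaldi (2005) states the following conjecture of Gupta and Nagel (1967) and presents a proof of it.

**Gupta-Nagel Conjecture.** For all $k\ge2$ and $0\le r<n$,

$$\tau_r(\theta)\ge\tau_r(u)\quad\text{for every }\theta\in\Theta.\qquad[1.2]$$

**Remarks**

Two curves in $\Theta$ end at $u$. For $0<p\le1/k$ they are

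$$\Big(p,\frac{1-p}{k-1},\dots,\frac{1-p}{k-1}\Big)\qquad\text{and}\qquad\theta^{(p)}=\big(p,\dots,p,\,1-(k-1)p\big).\qquad[1.3]$$

The first is the *slippage configuration*. Gastaldi's proof reduces the problem to that curve and shows that the tail decreases along it. The reduction, however, goes in the wrong direction. For instance, when $k=n=3$ and $r=0$,

$$\tau_0(\theta)=(1-\theta_1)^3+6\theta_1\theta_2\theta_3,\qquad[1.4]$$

which, for fixed $\theta_1$, is *largest* at $\theta_2=\theta_3$. The minimum must be sought along $\theta^{(p)}$, and there [1.2] can fail.

We therefore cannot give a simpler proof of [1.2] as stated. We disprove it (Theorem 1) and prove a version with random tie-breaking that holds for all $k,n,r$ (Theorem 2). We also prove [1.2] itself when $k\le3$, when $n\le(r+1)(k-1)$, and along the slippage curve (Theorem 3). The three proofs are independent of one another and use no result from Gastaldi's paper.

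Section 2 prepares two bounds on the tail, and Section 3 proves the three theorems. Section 4 locates the error in the earlier proof and draws the consequences for subset selection. Sections 5 and 6 give the background and the intuition, and Section 7 verifies the counterexample with $k=10^4$.

## 2. PRELIMINARY RESULTS

**Notation.** We denote the binomial probabilities by $b_h(p)=\binom nh p^h(1-p)^{n-h}$.

**Lemma 1** (Mallows, 1968). For any set $J$ of cells and any integer $a$,

$$P(N_j\ge a\text{ for all }j\in J)\le\prod_{j\in J}P(N_j\ge a).$$

**Lemma 2.** Let $k\ge3$, $0\le r<n$ and $0<p\le1/k$. Put

$$x=(k-2)\Big(\frac{1-2p}{1-p}\Big)^n,\qquad s_i=\binom{k-1}{i}\Big(1-\frac i{k-1}\Big)^{n-r-1}.$$

Then

$$\tau_r(\theta^{(p)})\le\sum_{h=0}^r b_h(p)+b_{r+1}(p)\,e^{-x}+e^{-npx},\qquad[2.1]$$

and, for every positive odd $\ell<k-1$,

$$\tau_r(u)\ge\sum_{h=0}^r b_h(1/k)+b_{r+1}(1/k)\,(1-s_1+s_2-\dots-s_\ell).\qquad[2.2]$$

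**Proof of Lemma 1.** Fix $i\in J$. Given $N_i=h$, the other counts are multinomial with $n-h$ trials. The conditional probability that $N_j\ge a$ for all $j\in J\setminus\{i\}$ is thus nonincreasing in $h$, so conditioning on $N_i\ge a$ cannot raise it. Induction on $|J|$ completes the proof. ∎

**Proof of Lemma 2.** The event in [1.1] is covered by three events:

(i) $N_1\le r$;

(ii) $N_1=r+1$ and $N_2,\dots,N_{k-1}\ge1$;

(iii) $N_2,\dots,N_{k-1}\ge2$.

Work under $\theta^{(p)}$ and put $z=x/(k-2)$. Event (i) gives the first term of [2.1]. Given $N_1=r+1$, each of the cells $2,\dots,k-1$ is empty with probability $(1-\frac p{1-p})^{n-r-1}\ge z$. By Lemma 1, (ii) has probability at most $b_{r+1}(p)(1-z)^{k-2}\le b_{r+1}(p)e^{-x}$. For each of the same cells, $P(N_j\le1)\ge np(1-p)^{n-1}\ge npz$. By Lemma 1 again, (iii) has probability at most $e^{-npx}$. This proves [2.1].

Conversely, the event in [1.1] occurs if $N_1\le r$, and also if $N_1=r+1$ and no other cell is empty. Under $u$, given $N_1=r+1$, the $i$-th inclusion-exclusion sum for the events $\{N_j=0\}$, $j\ge2$, is $s_i$. The Bonferroni inequalities give [2.2]. ∎

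## 3. MAIN RESULTS

### The conjecture is false

**Theorem 1.** Let $r\ge0$ and $k\ge e^{30(r+1)}$ be integers, and put

$$n=\lceil k\ln(2k)\rceil+r+1,\qquad p=\frac1k-\frac2n.$$

Then $\theta^{(p)}\in\Theta$ and $\tau_r(\theta^{(p)})<\tau_r(u)$. Moreover, for fixed $r$ and this choice of $n$,

$$\inf_{\theta\in\Theta}\tau_r(\theta)\big/\tau_r(u)\longrightarrow0\qquad\text{as }k\to\infty.\qquad[3.1]$$

**Proof of Theorem 1.** We have

$$(n-r)p\ge\ln(2k)-2\ge28(r+1).\qquad[3.2]$$

In particular $0<p<1/k$, so $\theta^{(p)}\in\Theta$. We compare both tails with $b=b_{r+1}(p)$.

*A. The tail at $u$.* We have $s_1\le ke^{-(n-r-1)/k}\le1/2$, and

$$\frac b{b_{r+1}(1/k)}\le\Big(\frac{1-p}{1-1/k}\Big)^n\le e^{2k/(k-1)}<7.5.$$

By [2.2] with $\ell=1$, it follows that $\tau_r(u)>b/15$.

*B. The tail at $\theta^{(p)}$.* For $1\le h\le r+1$, [3.2] gives

$$\frac{b_{h-1}(p)}{b_h(p)}=\frac{h(1-p)}{(n-h+1)p}\le\frac{r+1}{(n-r)p}\le\frac1{28}.$$

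So the first term of [2.1] is at most $b/27$.

Next, $\frac{1-2p}{1-p}\ge e^{-p/(1-2p)}$. Since $r+2\le\ln k$ and $n\le2k\ln k$,

$$\frac{np}{1-2p}\le np+\frac{3n}{k^2}\le\ln(2k)-2+\frac{7\ln k}k.$$

As $e^2/2>3.69$ and $k\ge e^{30}$, we obtain

$$x\ge\frac{k-2}{2k}\exp\Big(2-\frac{7\ln k}k\Big)>3.6.$$

Finally, $b\ge b_0(p)\ge e^{-2np}$, so $e^{-npx}\le e^{-np}b\le e^{-28}b$. Thus [2.1] yields

$$\tau_r(\theta^{(p)})\le\Big(\frac1{27}+e^{-3.6}+e^{-28}\Big)b<0.065\,b<\frac b{15}<\tau_r(u).$$

*C. The ratio.* Fix $t\ge2$, take instead $p=1/k-t/n$, and let $k\to\infty$. The estimate in A becomes $\tau_r(u)\ge\frac12e^{-tk/(k-1)}b$. In B we now have $(n-r)p\to\infty$ and $\liminf x\ge e^t/2>3$, so the first and last terms of [2.1] are $o(b)$. The upper limit of the ratio in [3.1] is therefore at most $2\exp(t-e^t/2)$, which tends to $0$ as $t\to\infty$. ∎

### The conjecture is true with random tie-breaking

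**Notation.** Let $U_1,\dots,U_k$ be independent and uniform on $(0,1)$, and independent of $N$. Put $X_j=N_j+U_j$, and define the *randomized tail*

$$\sigma_r(\theta)=P\Big(X_1\le\min_{j\ge2}X_j+r\Big).\qquad[3.3]$$

The events in [1.1] and [3.3] can differ only when $N_1=\min_{j\ge2}N_j+r$. Since $|U_1-U_j|<1$,

$$\sigma_r\le\tau_r\le\sigma_{r+1}.\qquad[3.4]$$

**Lemma 3** (*Reflection*). Fix $k\ge2$ and an integer $r\ge0$. Let $f(m)$ be the value of $\sigma_r(u)$ when there are $m\ge0$ trials. Then $f(m+1)\le f(m)$.

**Proof of Lemma 3.** Perform $m$ trials and put $Y=X_1-r$. Call the outcome a success if $Y\le X_j$ for all $j\ge2$. We disregard null events. For $j\ge2$ define

$$G_j=\{X_j<Y<X_j+1,\ \ Y<X_i\text{ for all }i\ne1,j\},$$

$$L_j=\{Y<X_j<Y+1,\ \ X_j<X_i\text{ for all }i\ne1,j\}.$$

One more trial in a cell $j\ge2$ can only turn a failure into a success, and does so exactly on $G_j$. One more trial in cell 1 can only turn a success into a failure, and does so exactly on the disjoint union of the $L_j$. Hence

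$$f(m+1)-f(m)=\frac1k\sum_{j=2}^k\big(P(G_j)-P(L_j)\big).\qquad[3.5]$$

Regard $G_j$ and $L_j$ as sets of values of $X$ in $\mathbb R^k$. The map $(X_1,X_j)\mapsto(X_j+r,X_1-r)$ exchanges $Y$ and $X_j$. It preserves Lebesgue measure and carries $G_j$ onto $L_j$.

The density of $X$ at a point is the multinomial probability of the vector of integer parts of that point. Take a point of $G_j$ with positive density, and let $a=\lfloor X_j\rfloor\ge0$. Then $\lfloor Y\rfloor$ is $a$ or $a+1$. In the first case the map changes no integer part. In the second it changes $(N_1,N_j)$ from $(a+r+1,a)$ to $(a+r,a+1)$, which multiplies the density by

$$\frac{a+r+1}{a+1}\ge1.$$

So $P(G_j)\le P(L_j)$, and [3.5] is at most $0$. ∎

**Theorem 2.** For all integers $k\ge2$, $n\ge1$, $r\ge0$ and all $\theta\in\Theta$,

$$\sigma_r(\theta)\ge\sigma_r(u).$$

**Proof of Theorem 2.** We may assume $k\theta_1<1$. Generate the trials independently as follows. With probability $k\theta_1$, a trial is *regular* and falls in a uniformly chosen cell. Otherwise it falls in cell $j$ with probability $(\theta_j-\theta_1)/(1-k\theta_1)$. The resulting cell probabilities are $\theta$.

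A trial that is not regular never falls in cell 1, so deleting all such trials cannot turn a failure into a success. If $M\le n$ is the number of regular trials, Lemma 3 gives

$$\sigma_r(\theta)\ge E\,f(M)\ge f(n)=\sigma_r(u).\qquad∎$$

**Corollary 1.** For all integers $k\ge2$, $n\ge1$, $r\ge0$ and all $\theta\in\Theta$,

$$\tau_{r+1}(\theta)\ge\tau_r(u).$$

**Proof of Corollary 1.** By [3.4] and Theorem 2, $\tau_{r+1}(\theta)\ge\sigma_{r+1}(\theta)\ge\sigma_{r+1}(u)\ge\tau_r(u)$. ∎

By Theorem 1, the index $r+1$ cannot in general be lowered to $r$.

### Cases in which the original statement holds

**Notation.** Let $N'$ be multinomial with $n-1$ trials and positive cell probabilities $\theta$. Put $D=N'_1-\min_{j\ge2}N'_j$. For $j\ge2$, let $E_j$ be the event that $N'_j<N'_i$ for all $i\ne1,j$. Define

$$A=P(D=r),\qquad B_j=P(D=r+1,\ E_j).$$

**Lemma 4.** Regard $\tau_r$ as a homogeneous polynomial of degree $n$ in $\theta_1,\dots,\theta_k$. Then

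$$\frac1n\frac{\partial\tau_r}{\partial\theta_1}=P(D\le r)-A,\qquad\frac1n\frac{\partial\tau_r}{\partial\theta_j}=P(D\le r)+B_j\quad(j\ge2).\qquad[3.6]$$

Moreover, $B_i\ge B_j$ whenever $i,j\ge2$ and $\theta_i\le\theta_j$.

**Proof of Lemma 4.** Termwise differentiation shows that $n^{-1}\partial\tau_r/\partial\theta_j$ is the probability that $N'$, with one trial added to cell $j$, satisfies the constraint in [1.1]. A trial in cell 1 raises $D$ by one. A trial in a cell $j\ge2$ lowers $D$ by one on $E_j$ and leaves it unchanged otherwise. This gives [3.6].

For $i\ne j$, exchanging $N'_i$ and $N'_j$ maps the outcomes counted by $B_j$ onto those counted by $B_i$. It multiplies the probability of each by $(\theta_j/\theta_i)^{N'_i-N'_j}\ge1$. ∎

**Theorem 3.** Let $k\ge2$ and $0\le r<n$.

A) Among the points of $\Theta$ with $\theta_1=p$, the tail $\tau_r$ attains its minimum at $\theta^{(p)}$ and its maximum at the slippage configuration.

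B) Along the slippage configuration, $\tau_r$ is strictly decreasing in $\theta_1$.

C) Inequality [1.2] holds if $k\le3$, or if $n\le(r+1)(k-1)$.

**Proof of Theorem 3.**

**A.** By Lemma 4, moving probability from a cell $i\ge2$ to a cell $j\ge2$ with $\theta_j\ge\theta_i$ cannot increase $\tau_r$. Finitely many such moves lead from the slippage configuration to $\theta$, and from $\theta$ to $\theta^{(p)}$.

**B.** By [3.6], the derivative along this curve is

$$-n\Big(A+\frac1{k-1}\sum_{j\ge2}B_j\Big)\le0.$$

The function is a polynomial in $\theta_1$ that equals $1$ at $0$ and $0$ at $1$. It is therefore nonconstant, and so strictly decreasing.

**C.** By part A, it suffices to show that the following quantity is at most $0$ for $0<p\le1/k$:

$$\frac1n\frac d{dp}\tau_r(\theta^{(p)})=-A+\sum_{j=2}^{k-1}B_j-(k-1)B_k.\qquad[3.7]$$

For $k=2$ this is immediate.

*C1. The case $k\ge3$ and $n\le(r+1)(k-1)$.* Fix $2\le j\le k-1$. For each $a\ge0$ for which the numerator below is positive,

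$$\frac{P(N'_1=a+r+1,\ N'_j=a)}{P(N'_1=a+r,\ N'_j=a)}=\frac{(n-1-2a-r)\,p}{(a+r+1)(1-2p)}\le\frac{n-1-r}{(r+1)(k-2)}\le1.$$

The event in the denominator leaves one more trial for the remaining cells, so $E_j$ is at least as likely given that event as given the one in the numerator. Summing over $a$, we get $B_j\le P(D=r,\ E_j)$. The $E_j$ are disjoint, so $\sum_{j=2}^{k-1}B_j\le A$, as required.

*C2. The case $k=3$.* Put $q=1-2p\ge p$ and $S=N'_1-N'_2$. Then $S$ is a sum of independent steps $-1,0,1$, with probabilities $p,q,p$.

The differences $d_h=P(S=h)-P(S=h+1)$ are nonnegative for $h\ge0$. This is clear with no steps. Each further step replaces $d_h$ by $pd_{h-1}+qd_h+pd_{h+1}$ for $h\ge1$, and, by symmetry, replaces $d_0$ by $(q-p)d_0+pd_1$.

Now $B_2=P(S=r+1,\ N'_3>N'_2)$ and $A\ge P(S=r,\ N'_3\ge N'_2)$. Since $d_r\ge0$,

$$B_2-A\le P(S=r,\ N'_3<N'_2)-P(S=r+1,\ N'_3\le N'_2).\qquad[3.8]$$

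The first event on the right consists of outcomes $(a+r,a,c)$ with $c<a$. Those with $c=a-1$ are counted by $B_3$. The others are mapped injectively into the second event by

$$(a+r,a,c)\mapsto(a+r,a-1,c+1),$$

which multiplies their probability by $aq/((c+1)p)\ge1$. Hence $B_2-A\le B_3$, and [3.7] is at most $0$. ∎

## 4. DISCUSSION

**The error in the earlier proof.** We use the numbering of the manuscript version of Gastaldi (2005). His Lemma 3 claims that the minimum is reached at a slippage configuration. In his formula [3.10], the inner sum over $n_k$ is bounded below but may take up all the remaining trials. This discards the constraint $n_{k-1}\ge n_1-r$, and turns a two-sided binomial sum into a one-sided one.

The lemma cannot be repaired. For the parameters of our Theorem 1, part B of Theorem 3 shows that every slippage configuration has tail at least $\tau_r(u)>\tau_r(\theta^{(p)})$.

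His monotonicity statement along the slippage curve (his Theorem 2) is correct, and follows from our Theorem 3.B. His Corollary 1 covers the range $n\le r+k-1$, which is contained in that of Theorem 3.C.

**Consequences for subset selection.** Given a level $0<\alpha<1$, let $r_\alpha$ be the least integer $r\ge0$ with $\inf_\Theta\tau_r\ge\alpha$. Let $r^*$ be the least integer $r\ge0$ with $\tau_r(u)\ge\alpha$. The conjecture would give $r_\alpha=r^*$. Corollary 1 gives, for all $k$ and $n$,

$$r^*\le r_\alpha\le r^*+1.\qquad[4.1]$$

Both values occur: the first under the conditions of Theorem 3.C, and the second in the example of Section 7 with $\alpha=4.3\cdot10^{-4}$. If the selection is instead based on the $X_j$, Theorem 2 shows that calibration at $u$ is always valid.

**What is not settled.** We do not determine all the triples $(k,n,r)$ for which [1.2] holds. The least $k$ admitting a counterexample lies between $4$ and $10^4$. We also do not know whether $r_\alpha=r^*+1$ can occur at customary levels such as $\alpha=0.9$.

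## 5. HISTORICAL BACKGROUND ON THE GUPTA-NAGEL CONJECTURE

To select a subset containing the least probable cell, Gupta and Nagel (1967) retain every cell whose count exceeds the smallest count by at most $r$. The tail [1.1] is the probability of a correct selection, and its minimizer is the *least favorable configuration*. We take this description and the wording of the conjecture from Gastaldi (2005), and have not consulted the 1967 paper.

Alam and Thompson (1972) treat the least probable cell in the indifference-zone formulation. Chen (1985) proves that equal probabilities are least favorable for a different subset rule, based on inverse sampling.

Theorem 3.A is not claimed as new. It reflects the classical Schur-concavity of the probability that several multinomial counts all reach a common level; see Alam (1970), Olkin (1972) and Marshall and Olkin (1979).

The scale $n\approx k\ln k$ in Theorem 1 is that of the coupon collector's problem (Erdős and Rényi, 1961). The oscillation of discrete extremes goes back to Anderson (1970), and Ottolini (2020) studies it for the maximum of a multinomial sample and the number of ties at that maximum. Our counterexamples exploit the analogous effect at the minimum.

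Breaking ties with auxiliary uniform variables is a standard device in selection problems; see, for example, Wu and Chen (2026). The exchange in Lemma 3 is modelled on the reflection principle for random walks, and the mixture in Theorem 2 is a standard coupling. We know of no earlier counterexample to [1.2] and no earlier statement of Theorem 2.

## 6. A STATISTICALLY INTUITIVE ARGUMENT

This section is heuristic and is not used in any proof. Take $r=0$.

**Observation 1.** Under $u$, the tail equals $1/k$ times the expected number of cells tied for the smallest count. Under $\theta^{(p)}$, the first $k-1$ cells behave like equiprobable cells with fewer trials, and the last cell absorbs the rest. One expects fewer trials to produce more ties, which would support the conjecture.

**Observation 2.** That expectation fails at the moment when the last empty cell is filled, because the minimum then passes to a much larger group of cells with count 1. If the mean count is $\lambda=np\approx\ln k$, there are about $x=ke^{-\lambda}$ empty cells and about $\lambda x$ cells with count 1. No cell is empty with probability about $e^{-x}$, so

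$$k\,\tau_0(\theta^{(p)})\approx x+\lambda xe^{-x}.$$

For large $\lambda$, lowering $p$ so that $x$ goes from about 1 to about 3 removes more from the second term than it adds to the first. Random tie-breaking eliminates the effect, since a large tie no longer gives every tied cell a success.

## 7. A SPECIFIC ILLUSTRATION OF THE PROOF

Lemma 2 also gives counterexamples far below the range of Theorem 1. Take

$$k=10\,000,\qquad n=90\,000,\qquad r=0,\qquad p=0.00009,$$

so that $\theta^{(p)}=(0.00009,\dots,0.00009,\ 0.10009)$.

**Table 1.** *The quantities in Lemma 2.*

| Quantity | Expression | Rounded value | Bound used |
|---|---|---|---|
| $b_0(p)$ | $(1-p)^{90000}$ | $3.0343\cdot10^{-4}$ | $<3.04\cdot10^{-4}$ |
| $b_1(p)$ | $8.1\,(1-p)^{89999}$ | $2.4580\cdot10^{-3}$ | $<2.46\cdot10^{-3}$ |
| $x$ | $9998\,\big((1-2p)/(1-p)\big)^{90000}$ | $3.0315$ | $>3$ |
| $b_0(1/k)$ | $0.9999^{90000}$ | $1.2335\cdot10^{-4}$ | $>1.233\cdot10^{-4}$ |
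| $s_1$ | $9999\,(9998/9999)^{89999}$ | $1.2324$ | $<1.233$ |
| $s_2$ | $\binom{9999}2(9997/9999)^{89999}$ | $0.7587$ | $>0.758$ |
| $s_3$ | $\binom{9999}3(9996/9999)^{89999}$ | $0.3111$ | $<0.312$ |
| $s_4$ | $\binom{9999}4(9995/9999)^{89999}$ | $0.0956$ | $>0.095$ |
| $s_5$ | $\binom{9999}5(9994/9999)^{89999}$ | $0.0235$ | $<0.024$ |

Since $e^{-3}<0.05$ and $npx>24$, inequality [2.1] gives

$$\tau_0(\theta^{(p)})<3.04\cdot10^{-4}+0.05\cdot2.46\cdot10^{-3}+e^{-24}<4.28\cdot10^{-4}.\qquad[7.1]$$

The table also gives $1-s_1+s_2-s_3+s_4-s_5>0.284$. Since $b_1(1/k)>9\,b_0(1/k)$, inequality [2.2] with $\ell=5$ gives

$$\tau_0(u)>1.233\cdot10^{-4}\,(1+9\cdot0.284)>4.38\cdot10^{-4}.\qquad[7.2]$$

Hence $\tau_0(\theta^{(p)})<\tau_0(u)$, contrary to [1.2].

## REFERENCES

Alam, K. (1970). Monotonicity properties of the multinomial distribution. *The Annals of Mathematical Statistics*, 41, 315-317.

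Alam, K. and Thompson, J. R. (1972). On selecting the least probable multinomial event. *The Annals of Mathematical Statistics*, 43, 1981-1990.

Anderson, C. W. (1970). Extreme value theory for a class of discrete distributions with applications to some stochastic processes. *Journal of Applied Probability*, 7, 99-113.

Chen, P. (1985). Subset selection for the least probable multinomial cell. *Annals of the Institute of Statistical Mathematics*, 37, 303-314.

Erdős, P. and Rényi, A. (1961). On a classical problem of probability theory. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 6, 215-220.

Gastaldi, T. (2005). On the minimization of multinomial tails and the Gupta-Nagel conjecture. *Journal of Multivariate Analysis*, 94, 70-108.

Gupta, S. S. and Nagel, K. (1967). On selection and ranking procedures and order statistics from the multinomial distribution. *Sankhyā*, Series B, 29, 1-34.

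Mallows, C. L. (1968). An inequality involving multinomial probabilities. *Biometrika*, 55, 422-424.

Marshall, A. W. and Olkin, I. (1979). *Inequalities: Theory of Majorization and its Applications*. Academic Press.

Olkin, I. (1972). Monotonicity properties of Dirichlet integrals with applications to the multinomial distribution and the analysis of variance. *Biometrika*, 59, 303-307.

Ottolini, A. (2020). Oscillations for order statistics of some discrete processes. arXiv:2010.09071.

Wu, Y. and Chen, P. (2026). Least-favorable location for binomial top-$t$ selection. arXiv:2609.03466.
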